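# Weighing and Sampling Each Connected Component of an Implicit Manifold Built from a Fixed Number of Quadrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probability measures on implicit manifolds arise in molecular simulation and in non-identifiable statistical models. When the manifold is disconnected, one wants the probability of each component and samples from each. Even an exact sampler for the whole manifold does not supply these for rare components. We solve both problems in worst-case polynomial time when the constraints and the potential are polynomials in a fixed number of quadratic functions, with rational coefficients. We assume that the constraints have full rank on the manifold, and that the manifold is bounded or the potential grows at least linearly on it, with a given constant. A deterministic algorithm computes the free energy of every component to $b$ bits, and a randomized algorithm samples any prescribed component to accuracy $2^{-b}$. The cost is polynomial in the dimension, the degrees, the coefficient lengths and $b$, with an exponent depending on the number of quadratic functions. The main step is an exact integral formula, in bounded dimension, for the indicator of a component. It also yields, to additive error $2^{-b}$, the volume of each component of a bounded set defined by a fixed number of non-strict inequalities of the same kind, with no smoothness assumption.

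## 1 Introduction

Many sampling problems come with equality constraints. Bond lengths, bond angles and collective variables are held fixed in molecular simulation. In a non-identifiable model, the data fix only certain combinations of the parameters. The target measure then lives on an implicit manifold, and constrained Markov chain Monte Carlo (MCMC) methods explore it by small steps followed by projections.

The manifold may have several connected components, representing different conformations or different explanations of the data. Their probabilities are often the quantities of scientific interest. A chain that takes sufficiently small steps stays in one component and gives no information about these probabilities.

Wang and Han (2026) address this by exchanging states with a second chain in which the constraint is replaced by a penalty, and they estimate component probabilities by visit frequencies. They give no bound on the time needed. They also point out that the number of components is generally unknown, so a run cannot establish that all of them have been seen. Faster mixing would not remove the second difficulty, since a component of small probability is missed by independent samples as well.

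In this work we compute the decomposition itself. We consider constraints and potentials that are polynomials, of any degree, in a fixed number $r$ of quadratic functions on $\mathbb R^n$. We assume rational coefficients, full rank of the constraints on the manifold, and either boundedness or linear growth of the potential. Theorem 4.7 then gives algorithms that list the components, compute the logarithm of the mass of each to $b$ bits, and sample any chosen one to accuracy $2^{-b}$. For fixed $r$ the time is polynomial in the input length and $b$. No quantitative bound on curvature, separation or the smallest component probability is assumed.

The method rests on two ideas. First, we attach to each point of the manifold an $r$-dimensional cycle in a space whose dimension depends only on $r$. The homology class of this cycle identifies the component of the point. Second, we evaluate a cocycle on the cycle by an integral whose integrand involves only boundedly many quadratic functions of the point. This gives an exact formula for the indicator of a component (Theorem 4.4). The formula can be inserted into a tubular relaxation and integrated.

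Section 2 reviews earlier work, and Section 3 states the assumptions and the tools. Section 4 contains the construction and the proofs. Section 5 discusses examples and hardness, and Section 6 concludes.

## 2 Related Work

Constrained MCMC is developed by Brubaker et al. (2012) and Zappa et al. (2018), among others. For disconnected manifolds, the alternatives to replica exchange include the resampling scheme of Braun et al. (2026) and the random linear sections of Breiding and Marigliano (2020). These methods target the whole manifold.

Barvinok (1993) showed that feasibility of a fixed number of homogeneous quadratic equations is decidable in polynomial time. Grigoriev and Pasechnik (2005) treat our class of equations and find a finite set meeting every component. Agrachev (1988) described the topology of quadratic systems through the eigenspaces of linear combinations of the forms; see also Agrachev and Lerario (2012). Basu et al. (2009) used this description to compute Betti numbers in polynomial time, so *counting* the components is already known to be tractable. The auxiliary space in Section 4.1 is a version of Agrachev's. Our contribution is to derive from it a formula for each component that can be integrated and sampled.

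On the measure side, De et al. (2014) approximate the Gaussian measure of sets defined by several quadrics, in time exponential in the inverse additive error. Ge et al. (2021) sample a quadratic potential on the sphere in time polynomial in the dimension and the spectral width. Lairez et al. (2019) compute semialgebraic volumes to high precision at a cost at least exponential in the dimension. We know of no polynomial-time method for the mass of an individual component in unbounded dimension.

Our integration tools adapt established ideas. Slice volumes are treated as analytic functions, as in Lairez et al. (2019), with complex estimates in the spirit of Binyamini and Novikov (2019). Gaussian integrals are reduced to determinants by Fourier inversion, as in Barvinok (2020). Samples are generated from marginals, as in Jerrum et al. (1986).

## 3 Background

Let $\mathcal M=\{x\in\mathbb R^n:\xi(x)=0\}$ have surface measure $\sigma$ and connected components $\mathcal M_1,\dots,\mathcal M_J$. For a potential $V$, put
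$$
Z_a=\int_{\mathcal M_a}e^{-V}\,d\sigma,\qquad 
\mu_a=Z_a^{-1}e^{-V}\sigma|_{\mathcal M_a}.
$$
The target $\mu\propto e^{-V}\sigma$ is the mixture of the $\mu_a$ with weights proportional to $Z_a$. We write $G=\nabla\xi^\top\nabla\xi$, and $B_R$ for the closed ball of radius $R$ about the origin. A *quadric* is a polynomial of degree at most two. The integer $r\ge1$ is fixed throughout.

**Assumption 3.1 (Constraint function).**

1. We have $\xi=F\circ Q$, where $Q=(Q_1,\dots,Q_r)$ consists of quadrics and $F:\mathbb R^r\to\mathbb R^m$ is polynomial. All coefficients are rational.
2. The set $\mathcal M$ is nonempty, and $\nabla\xi$ has rank $m$ at each of its points.

**Assumption 3.2 (Potential function).**

1. We have $V=W\circ Q$ for a polynomial $W$ with rational coefficients.
2. A positive integer $R_0$ is given such that $V(x)\ge|x|/R_0$ whenever $x\in\mathcal M$ and $|x|\ge R_0$.

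The last condition is vacuous if $\mathcal M$ lies in the open ball of radius $R_0$.

Polynomials are given by dense coefficient lists, with integers in binary. Let $L$ be the input length and $b$ the requested number of bits. We write $\mathrm{poly}$ for a polynomial in $L+b$ that depends only on $r$ and may change between occurrences. A *bounded* number or dimension is one bounded in terms of $r$. Time is measured in bit operations.

### 3.1 Computation in Bounded Dimension

Call a semialgebraic subset of $\mathbb R^k$, with $k$ bounded, *short* if a quantifier-free description by dense integer polynomials can be computed in polynomial time. A map is short if its graph is. We use the following standard facts (Schwartz and Sharir, 1983; Basu et al., 2006, Chapters 5, 11, 14 and 16).

- Boolean combinations of polynomially many short sets are short. So are projections and connected components of short sets.
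- A compact short set can be triangulated in polynomial time, with short open simplices.
- If $\{c\}$ is short and $c\neq0$, then $2^{-\mathrm{poly}}\le|c|\le2^{\mathrm{poly}}$, and polynomially many bits of $c$ can be computed in polynomial time.

These operations will be nested only a bounded number of times.

We also need large matrices and quadrics that depend on a parameter $u$ of bounded dimension. Such a *family is short* if it has the following description. There are a short map $\lambda(u)$ and a partition of the parameter domain into polynomially many short sets. On each piece, all entries or coefficients are rational functions of $(u,\lambda(u))$, computable in polynomial time and with nonvanishing denominators.

### 3.2 Finding Points on Components

**Theorem 3.1 (Grigoriev and Pasechnik, 2005, Theorem 1.2).** *Let $Q$ consist of $k$ integer quadrics on $\mathbb R^n$, and let $p$ be an integer polynomial of degree $d$. A set meeting every connected component of $\{p\circ Q=0\}$ can be computed in $(dn)^{O(k)}$ arithmetic operations. Its points are given by real univariate representations of degree $(dn)^{O(k)}$. All bit sizes are at most $(dn)^{O(k)}$ times that of the input.*

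For bounded $k$, these points can therefore be approximated in polynomial time. Their coordinates, and the values at them of polynomials in boundedly many quadrics, are short numbers.

**Lemma 3.2.** *Let Assumption 3.1 hold.*

1. *Let $g$ be a given rational-coefficient polynomial in boundedly many quadrics. In polynomial time one can list points of $\mathcal M$ such that, for every $a$, each critical value of $g|_{\mathcal M_a}$ is attained at a listed point of $\mathcal M_a$.*
2. *For an integer $1\le R\le2^{\mathrm{poly}}$, we have $|\xi|^2+\det G\ge2^{-\mathrm{poly}}$ on $B_R$.*

*Proof.* The critical set of $g|_{\mathcal M}$ is defined by $\xi=0$ and the vanishing of the Gram determinant of $\nabla\xi_1,\dots,\nabla\xi_m,\nabla g$. The inner product of the gradients of two quadrics is again a quadric. Theorem 3.1 thus applies to the sum of squares of these equations. Each component of the critical set is connected by piecewise smooth paths, so $g$ is constant on it. This proves (1).

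The function $|\xi|^2+\det G$ is everywhere positive and is a polynomial in boundedly many quadrics. Apply (1) to it on the sphere $|x|^2+z^2=R^2$ in $\mathbb R^{n+1}$. Its minimum on $B_R$ is then a positive short number, which proves (2). ∎

### 3.3 Challenges

An integral of $e^{-V}$ over the whole of $\mathcal M$ is governed by the joint distribution of boundedly many quadrics. The same reduction is not available for $Z_a$, because $Q(x)$ does not determine the component of $x$. Two mirror-image molecules, for instance, have identical bond lengths and angles. General algorithms that describe components by formulas take time exponential in $n$. We need a different description, and it must be suitable for integration.

## 4 Method

The description uses the following class of functions. A *quadric mixture* is a function
$$
f(x)=\int_{[0,1]^k}g\bigl(u,Q_u(x)\bigr)\,du \tag{1}
$$
with these properties:

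- $k$ is bounded, and $Q_u$ is a short family of boundedly many quadrics;
- $g$ is a short real-valued function, possibly taking both signs;
- the coefficients of $Q_u$, the supremum of $|g|$, and the Lipschitz constant of $g$ in its second argument are at most $2^{\mathrm{poly}}$.

A mixture is $2^{\mathrm{poly}}$-Lipschitz on any ball of radius $2^{\mathrm{poly}}$. The product of two mixtures is a mixture. So is the result of fixing some coordinates at rational values, or of integrating one coordinate over a rational interval, when these data have polynomial bit size. A sum of polynomially many mixtures with the same $Q_u$ is a mixture, because an extra coordinate of $u$ can select the summand.

When only $x$ in a given ball matters, we may clamp the arguments of $g$ to a box containing their values. It then suffices to check the bounds on that box.

We will represent the components of any set
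$$
\mathcal X=\{x\in B_R:H_1(Q(x))\ge0,\ \dots,\ H_l(Q(x))\ge0\}, \tag{2}
$$
where $l$ is bounded, $R$ is a given positive integer, and the $H_i$ are polynomials with rational coefficients. No smoothness is required. The choice $H_1=-|F|^2$ gives $\mathcal M\cap B_R$.

### 4.1 A Topological Model of Bounded Dimension

Put $s=r+1$, and assume in this subsection that $n>s$. Let $\Sigma$ be the unit sphere of $\mathbb R^{n+1}$, and set
$$
\theta(x)=\frac{(1,x)}{\sqrt{1+|x|^2}}\in\Sigma .
$$
Let $q_0(\theta)=\theta_0^2$, and let $q_j$ be the degree-two homogenization of $Q_j$. Write $q_j(\theta)=\theta^\top A_j\theta$ with $A_j$ symmetric, and put $q=(q_0,\dots,q_r)$.

Let $S\subset\mathbb R^s$ consist of those $y$, in a closed box containing $q(\Sigma)$, for which $y_0\ge(1+R^2)^{-1}$ and all $H_i(y_1/y_0,\dots,y_r/y_0)\ge0$. Then $S$ is compact and short, and
$$
X:=\{\theta\in\Sigma:q(\theta)\in S\}=\theta(\mathcal X)\sqcup-\theta(\mathcal X).
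$$
Let $T$ be the unit sphere of $\mathbb R^s$, which has dimension $r$. Homology is taken with rational coefficients.

**Theorem 4.1 (Components as homology classes).** *There are a compact short set $Y\subset\mathbb R^{4s}$ and a short family $\Phi(t)$, $t\in T$, of $2s\times(n+1)$ matrices, with norm and Lipschitz constant at most $2^{\mathrm{poly}}$, such that the following holds. For each $\theta\in X$, the map*
$$
w_\theta(t)=\bigl(q(\theta),\,t,\,\Phi(t)\theta\bigr)
$$
*takes $T$ into $Y$. Its class in $H_r(Y)$ depends only on the component of $X$ containing $\theta$. The classes of the different components are linearly independent.*

*Proof. Step 1: independence in a large space.* Consider the compact semialgebraic set
$$
\mathcal B=\{(y,t,\theta)\in S\times T\times\Sigma:\ t\cdot q(\theta)\le t\cdot y\}.
$$
Its fiber over $(y,\theta)$ is a closed hemisphere if $q(\theta)\neq y$, and is all of $T$ otherwise. Let $D$ be the closed unit ball of $\mathbb R^s$, and fill the spherical fibers:
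$$
\mathcal B^+=\mathcal B\cup\{(q(\theta),t,\theta):\theta\in X,\ t\in D\}.
$$
Every fiber of $\mathcal B^+\to S\times\Sigma$ is contractible. By the Vietoris–Begle theorem,
$$
H_s(\mathcal B^+)\cong H_s(S\times\Sigma)=0.
$$
The vanishing holds because $\dim\Sigma>s$ and $S$ is a compact semialgebraic subset of $\mathbb R^s$. Excision gives
$$
H_s(\mathcal B^+,\mathcal B)\cong H_s(X\times D,X\times T)\cong H_0(X).
$$
The boundary map $H_0(X)\to H_{s-1}(\mathcal B)$ is therefore injective. It sends the class of a point $\theta$ to the class of the sphere $t\mapsto(q(\theta),t,\theta)$.

*Step 2: keeping only the lowest eigenspaces.* Let $\lambda_1(t)\le\lambda_2(t)\le\cdots$ be the eigenvalues of $A(t)=\sum_jt_jA_j$. Define
$$
P(t)=\bigl(\lambda_{s+1}(t)I-A(t)\bigr)_+,
$$
where the subscript denotes the positive part of a symmetric matrix. The rank of $P(t)$ is at most $s$. Eigenvalues and positive parts are Lipschitz functions of a symmetric matrix in the Frobenius norm, so $P$ is $2^{\mathrm{poly}}$-Lipschitz. Define the compact set
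$$
Y_0=\bigl\{(y,t,P(t)z):\ y\in S,\ t\in T,\ |z|\le1,\ z^\top P(t)z\ge\lambda_{s+1}(t)-t\cdot y\bigr\}.
$$
Since $P\succeq\lambda_{s+1}I-A$, the map $\Psi(y,t,\theta)=(y,t,P(t)\theta)$ takes $\mathcal B$ into $Y_0$.

We compare the fibers of $\mathcal B$ and $Y_0$ over a fixed $(y,t)$. Put $\beta=t\cdot y$. Let $E$ be the span of the eigenvectors of $A(t)$ with eigenvalue at most $\beta$, and let $j=\dim E$. The fiber of $\mathcal B$ is $\{\theta\in\Sigma:\theta^\top(A-\beta I)\theta\le0\}$. Shrinking the component orthogonal to $E$ and renormalizing is a deformation retraction onto the unit sphere of $E$. There are three cases.

- If $j=0$, both fibers are empty.
- If $1\le j\le s$, then $c=\lambda_{s+1}-\beta>0$. The matrix $P$ maps
$$
\{z\in\operatorname{ran}P:\ |z|\le1,\ z^\top Pz\ge c\}
$$
homeomorphically onto the fiber of $Y_0$. Push this set radially to $|z|=1$, and then shrink the components on which $P$ has eigenvalue below $c$. This is again a deformation retraction onto the unit sphere of $E$. Hence $\Psi$ is a homotopy equivalence of the two fibers.
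- If $j>s$, the fiber of $Y_0$ is the image of the unit ball under $P$ and is contractible. The fiber of $\mathcal B$ is homotopy equivalent to a sphere of dimension $j-1\ge s$.

Let $\pi$ and $\pi'$ be the projections of $Y_0$ and $\mathcal B$ to $S\times T$. Both are proper, so the stalks of their derived direct images are the cohomology of the fibers (Iversen, 1986). By the three cases, the cone of $R\pi_*\mathbb Q\to R\pi'_*\mathbb Q$ has cohomology sheaves only in degrees at least $s$. Its hypercohomology therefore vanishes below degree $s$, and $H^{s-1}(Y_0)\to H^{s-1}(\mathcal B)$ is surjective. Dually, $\Psi$ is injective on $H_{s-1}=H_r$.

*Step 3: a short description.* Let $\chi_t$ be the characteristic polynomial of $A(t)$. An ordered tuple equals $(\lambda_1(t),\dots,\lambda_{s+1}(t))$ exactly when $\prod_i(z-\lambda_i)$ divides $\chi_t(z)$ and the quotient has no root below $\lambda_{s+1}$. This eigenvalue map is therefore short. The projector for an eigenvalue $\lambda$ of multiplicity $e$ is the residue of the resolvent, namely
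$$
\frac{e\,\partial_z^{e-1}\operatorname{adj}(zI-A(t))}{\chi_t^{(e)}(z)}\bigg|_{z=\lambda}.
$$
Splitting into cases according to the equalities among $\lambda_1,\dots,\lambda_{s+1}$ shows that $P(t)$ is a short family.

For $a\in\mathbb R^{2s}$, let $U_a$ be the matrix with rows $(1,a_i,\dots,a_i^n)$. For each $z\ne0$, only finitely many $a$ satisfy $U_az=0$. The pairs $(t,z)$ with $z$ a unit vector in $\operatorname{ran}P(t)$ form a semialgebraic set of dimension at most $2s-2$. Hence, outside a set of $a$ of dimension at most $2s-2$, the matrix $U_a$ is injective on every $\operatorname{ran}P(t)$.

Every vector in $\operatorname{ran}P(t)$ is a combination of $s$ columns of $P(t)$, and there are polynomially many choices of columns. Quantification over this range thus needs only $s$ real variables. It follows that the exceptional set of $a$ is short. We choose an integer point $a$ of polynomial bit size outside it, by avoiding the zeros of its nonzero defining polynomials.

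Put $\Phi=U_aP$, and let $Y$ be the image of $Y_0$ under $(y,t,z)\mapsto(y,t,U_az)$. This map is a homeomorphism onto $Y$. In the definition of $Y_0$ we may restrict $z$ to $\operatorname{ran}P(t)$, so $Y$ is short. Steps 1 and 2 give the assertions about homology classes. ∎

### 4.2 Integration of Quadric Mixtures

We need two integration tools. In both, the accuracy may be any prescribed $2^{-\mathrm{poly}}$.

**Lemma 4.2.** *The integral of a short function, bounded by $2^{\mathrm{poly}}$, over a given rational box of bounded dimension can be computed to additive error $2^{-\mathrm{poly}}$ in polynomial time.*

*Proof.* The integral is a difference of two volumes. After rescaling, it suffices to compute the volume of a short set $E\subset[0,1]^k$. We use induction on $k$; the case $k=1$ is approximation of real roots. Let $v(\tau)$ be the volume of the slice $x_1=\tau$.

*Projection polynomials.* Let $\mathcal P_k$ consist of the nonzero polynomials defining $E$ and the coordinate functions. Given $\mathcal P_j$, let $H$ be the product of its members, of degree $d\ge1$ in $x_j$, and set
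$$
\Delta(z)=\operatorname{Res}_{x_j}\bigl(H(x_j),H(x_j+z)\bigr).
$$
The roots of $\Delta$ are the differences of the roots of $H$. Let $\mathcal P_{j-1}$ consist of the nonzero coefficients of $\Delta$ and the leading coefficients in $x_j$ of the members of $\mathcal P_j$. These sets can be computed in polynomial time.

Where no member of $\mathcal P_{j-1}$ vanishes, $H$ has degree $d$ and a constant number of pairs of equal roots. Multiple roots therefore do not split, and the distinct roots are locally holomorphic.

*Claim.* If a real number $\tau_0$ has distance at least $\eta$ from all complex roots of the members of $\mathcal P_1$, then $v$ extends holomorphically to $|\tau-\tau_0|<\eta/\mathrm{poly}$, with modulus at most $2^k$.

To prove this, take a real point $x=(\tau_0,x_2,\dots,x_j)$ at which no member of $\mathcal P_1,\dots,\mathcal P_j$ vanishes. We construct a holomorphic curve $x(\tau)=(\tau,x_2(\tau),\dots,x_j(\tau))$ through $x$, real for real $\tau$, such that
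$$
\bigl|p(x(\tau))/p(x)-1\bigr|\le\tfrac12\qquad(p\in\mathcal P_j) \tag{3}
$$
on a disc of radius $\eta/\mathrm{poly}$ that does not depend on $x$. For $j=1$, this follows by factoring $p$.

Suppose the first $j-1$ coordinates have been constructed. Along this curve, the distinct roots $\alpha_i(\tau)$ of $H$ are holomorphic. Let $z(\tau)$ be the difference of two of them. It is a nonzero root of $\Delta$, which has at most $N=d^2+1$ terms, so the two largest terms differ in modulus by a factor at most $N$.

By (3) for the coefficients of $\Delta$, the number $\log|z(\tau)|$ lies within $\log(3N)$ of one of at most $N^2$ constants. The disc is connected, so the oscillation of $\log|z|$ is at most $2N^2\log(3N)$. Put $\epsilon=1/(20d^2)$. The Borel–Carathéodory inequality gives $|z(\tau)/z(\tau_0)-1|\le\epsilon$ on a disc smaller by a polynomial factor. By the Schwarz lemma, we may assume that the leading coefficients also have relative change at most $\epsilon$ there.

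Write $a_i=\alpha_i(\tau_0)$ and $e_i(\tau)=\alpha_i(\tau)-a_i$, so that $|e_i-e_l|\le\epsilon|a_i-a_l|$. Define
$$
d_i=|x_j-a_i|,\qquad \omega_i=\frac{d_i^{-2}}{\sum_ld_l^{-2}},\qquad x_j(\tau)=x_j+\sum_i\omega_ie_i(\tau).
$$
Conjugate roots have equal weights, so $x_j(\tau)$ is real for real $\tau$. Let $d_*=\min_id_i$. Then $\omega_i\le d_*^2/d_i^2$, $|\partial_{x_j}\omega_i|\le4\omega_i/d_*$ and $\sum_i\partial_{x_j}\omega_i=0$. Using $|a_i-a_l|\le d_i+d_l$, we obtain
$$
\left|\frac{x_j(\tau)-\alpha_l(\tau)}{x_j-a_l}-1\right|\le2d\epsilon,
\qquad
\left|\frac{\partial x_j(\tau)}{\partial x_j}-1\right|\le8d\epsilon<\tfrac12 .
$$
The first estimate gives (3) at level $j$, by factoring $p$.

For real $\tau$, the map $x_j\mapsto x_j(\tau)$ extends continuously across the real roots. By the second estimate it is an increasing bi-Lipschitz bijection of $\mathbb R$. The resulting triangular map preserves all the signs defining $E$. Up to null sets, it therefore carries the slice at $\tau_0$ onto the slice at $\tau$. Changing variables one coordinate at a time gives
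$$
v(\tau)=\int_{E\cap\{x_1=\tau_0\}}\prod_{j=2}^k\frac{\partial x_j(\tau)}{\partial x_j}\,dx_2\cdots dx_k .
$$
The right side is holomorphic and bounded by $2^k$, which proves the claim.

*Quadrature.* Remove from $[0,1]$ neighborhoods of the real parts of the roots of $\mathcal P_1$, of total length $2^{-\mathrm{poly}}$. Subdivide the remainder geometrically into polynomially many rational intervals. We can arrange that each has half-length at most $1/16$ of the radius supplied by the claim at its center.

On each interval, $v$ is within $2^{k+1}16^{-K}$ of a polynomial of degree below $K$. The interpolatory rule with $K$ equally spaced nodes has weights of total absolute value at most $2^K$ times the interval length. Taking $K=\mathrm{poly}$ gives the required accuracy. The values at the nodes are computed by the induction hypothesis. ∎

**Lemma 4.3.** *The integral of a quadric mixture supported in a ball $B_R$, with $R\le2^{\mathrm{poly}}$, can be computed to additive error $2^{-\mathrm{poly}}$ in polynomial time.*

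*Proof.* Homogenize the quadrics in (1) and adjoin $\theta_0^2$. This gives a bounded number $e$ of forms $q_{u,j}(\theta)=\theta^\top A_j(u)\theta$ in $N=n+1$ variables. If $N<2e+2$, Lemma 4.2 applies directly, so assume $N\ge2e+2$.

Under $x\mapsto\theta(x)$, Lebesgue measure becomes $\theta_0^{-N}$ times surface measure on a hemisphere. For $\theta$ uniform on $\Sigma$, it follows that
$$
\int f\,dx=\frac{|\Sigma|}{2}\int\mathbb E\,\tilde g(u,q_u(\theta))\,du .
$$
Here $\tilde g(u,y_0,y')$ is $y_0^{-N/2}g(u,y'/y_0)$ multiplied by piecewise linear cutoffs independent of $u$. The cutoffs equal one on the values arising from $B_R$, and vanish near $y_0\le0$ and outside a large box. Thus $\tilde g$ is short, and its support radius, supremum and Lipschitz constant are at most $2^{\mathrm{poly}}$.

Let $\gamma$ be an independent gamma variable of shape $N/2$. Then $\sqrt\gamma\,\theta$ has density $\pi^{-N/2}e^{-|z|^2}$. Let
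$$
\kappa(z)=\prod_{j=1}^e\frac{1-\cos z_j}{\pi z_j^2}
$$
be the Fejér density. Fourier inversion and the Gaussian integral give
$$
\begin{aligned}
K_u(y)&:=\mathbb E\,\kappa\!\left(\frac{\gamma(q_u(\theta)-y)}{\eta}\right)\\
&=\frac1{(2\pi)^e}\int_{[-1,1]^e}\prod_j(1-|t_j|)\,
\det\Bigl(I+\frac i\eta\sum_jt_j\bigl(A_j(u)-y_jI\bigr)\Bigr)^{-1/2}dt .
\end{aligned}
$$
The square root is the continuous branch equal to one at $t=0$. This branch is short. Indeed, treat the arguments of the rational expressions for the symmetric matrices $A_j(u)$ as free variables. The graph of the branch is then the union of those components of $\{\zeta^2\det=1\}$ that meet $\{t=0,\zeta=1\}$. Lemma 4.2 therefore computes $\iint\tilde gK_u\,dy\,du$.

A change of variables shows that
$$
\int\tilde g(u,y)K_u(y)\,dy
=\eta^e\,\frac{\Gamma(N/2-e)}{\Gamma(N/2)}\;
\mathbb E\,\tilde g\bigl(u,\,q_u(\theta)+\eta\Xi/\gamma'\bigr),
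$$
where $\Xi$ has density $\kappa$, the variable $\gamma'$ is gamma of shape $N/2-e\ge1$, and all variables are independent. Both $\mathbb E|\Xi|^{1/2}$ and $\mathbb E(\gamma')^{-1/2}$ are bounded. Dropping $\eta\Xi/\gamma'$ thus changes the expectation by at most $2^{\mathrm{poly}}\sqrt\eta$. Choose $\eta=2^{-\mathrm{poly}}$ sufficiently small. ∎

### 4.3 Component Indicators

We now turn the homology classes of Theorem 4.1 into integrals.

**Theorem 4.4 (Indicator formula).** *Let $C_1,\dots,C_J$ be the components of a set $\mathcal X$ of the form (2). In polynomial time one can compute an algebraic point in each $C_a$ and quadric mixtures $f_1,\dots,f_J$ such that*
$$
f_a(x)=\mathbf 1_{C_a}(x)\qquad\text{for every }x\in\mathcal X.
$$

*Proof.* If $n\le r+1$, the components are short and their mutual distances are at least some rational $\ell=2^{-\mathrm{poly}}$. We can then take $f_a=(1-\operatorname{dist}(\cdot,C_a)/\ell)_+$. Assume from now on that $n>r+1$ and that $\mathcal X$ is nonempty.

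*A partition of unity.* Triangulate the set $Y$ of Theorem 4.1, and let $O_v$ be the open star of a vertex $v$. For $w\in Y$, put
$$
d_v(w)=\min\{1,\operatorname{dist}(w,Y\setminus O_v)\}.
$$
The number $\min_Y\max_vd_v$ is positive and short, so it is at least some rational $\ell=2^{-\mathrm{poly}}$. Define
$$
\psi_v=\frac{(d_v-\ell/2)_+}{\sum_{v'}(d_{v'}-\ell/2)_+}.
$$
These functions sum to one and are $\Lambda$-Lipschitz for some $\Lambda=2^{\mathrm{poly}}$. They are short, since on each open simplex only its own vertices contribute to the denominator. Extend them to $\mathbb R^{4s}$ by the formula $\max_{w'\in Y}(\psi_v(w')-\Lambda|w-w'|)_+$.

Let $c$ be a simplicial $r$-cocycle with rational values of polynomial bit size. Regard it as an alternating function of $r+1$ vertices, equal to zero unless they span an $r$-simplex. Form the Alexander–Spanier cochain
$$
\hat c(w_0,\dots,w_r)=\sum_{v_0,\dots,v_r}c(v_0,\dots,v_r)\prod_{i=0}^r\psi_{v_i}(w_i).
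$$

*The integral.* We parametrize $T$ by a torus, so that triangulations can be translated. For $u\in[-\frac12,\frac12]^r$, set
$$
\phi(u)=\frac{(2\omega u,\ \omega^2-|u|^2)}{\omega^2+|u|^2},\qquad\omega=\bigl(\tfrac14-|u|^2\bigr)_+,
$$
and extend periodically. On $|u|<\frac12$ this is the inverse stereographic projection of $u/\omega$, and on the rest of the cube it is constant. Hence $\phi:\mathbb R^r/\mathbb Z^r\to T$ is Lipschitz and has degree one for a suitable orientation of $T$.

Put $w(u,x)=w_{\theta(x)}(\phi(u))$, a formula that makes sense for all $x$. Choose $h=2^{-\mathrm{poly}}$, with $1/h$ an integer at least 3, so that $|w(u,x)-w(u',x)|<\ell/2$ whenever $\|u-u'\|_\infty\le h$. For a permutation $\pi$ of $\{1,\dots,r\}$, let $u_i^\pi=u+h(e_{\pi(1)}+\dots+e_{\pi(i)})$, where the $e_j$ are the standard basis vectors. Define
$$
f_c(x)=h^{-r}\int_{[0,1]^r}\sum_\pi\operatorname{sgn}(\pi)\,
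\hat c\bigl(w(u_0^\pi,x),\dots,w(u_r^\pi,x)\bigr)\,du. \tag{4}
$$
For fixed $u$, the integrand depends on $x$ only through $|x|^2$, $Q(x)$ and the affine functions $\Phi(\phi(u_i^\pi))(1,x)$. There are boundedly many of these, so $f_c$ is a quadric mixture.

We claim that
$$
f_c(x)=\bigl\langle c,[w_{\theta(x)}]\bigr\rangle\qquad(x\in\mathcal X). \tag{5}
$$
Fix a translate of the grid $h\mathbb Z^r$ in the torus. As $u$ runs over this grid, the simplices $[u_0^\pi,\dots,u_r^\pi]$ form the standard triangulation. Their sum with the signs $\operatorname{sgn}(\pi)$ is the fundamental cycle.

Independently at each grid point $u$, choose a vertex $v(u)$ of $Y$ with probabilities $\psi_v(w(u,x))$. The choice of $h$ ensures that $w(\cdot,x)$ maps the star of $u$ into $O_{v(u)}$. Every possible choice is therefore a simplicial approximation of $w(\cdot,x)$, and so
$$
\sum_u\sum_\pi\operatorname{sgn}(\pi)\,c\bigl(v(u_0^\pi),\dots,v(u_r^\pi)\bigr)
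=\bigl\langle c,[w_{\theta(x)}]\bigr\rangle .
$$
Taking expectations replaces $c$ by $\hat c$. Averaging over translations in $[0,h]^r$ gives (5).

*Choosing the cocycles.* Replace the inequalities in (2), including the one for the ball, by equations with squared slack variables. Theorem 3.1 then gives points meeting every component of $\mathcal X$.

Compute a basis of the rational $r$-cocycles consisting of integer vectors. For each basis element $c$ and each of these points, (5) is an integer. We find it exactly by approximating the point, applying Lemma 4.2 and rounding. By Theorem 4.1, two points give the same vector of integers exactly when they lie in the same component, and the distinct vectors are linearly independent. Gaussian elimination now gives cocycles $c_a$ with value one on the class of $C_a$ and zero on the other classes. Take $f_a=f_{c_a}$. ∎

The grid in this proof has exponentially many points, but it is never enumerated. Only the integral (4) is used. Evaluating the $f_a$ identifies the component of any given point of $\mathcal X$, and integrating them gives volumes.

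**Corollary 4.5.** *For fixed $r$ and $l$, the volume of each connected component of a set (2) can be computed to additive error $2^{-b}$ in deterministic polynomial time.*

*Proof.* Let $p_0=R^2-|x|^2$ and $p_i=H_i\circ Q$. For $0<\eta<1$, the mixture
$$
f_a\prod_i\min\{1,(1+p_i/\eta)_+\}
$$
is supported in $B_{R+1}$. It equals $\mathbf 1_{C_a}$ except where $-\eta<p_i<0$ for some $i$, and it is bounded by $2^{\mathrm{poly}}$ independently of $\eta$.

Let $d$ bound the degrees of the $p_i$, and let $K$ be a cube of side $2^{\mathrm{poly}}$ containing $B_{R+1}$ and $\{0,\dots,d\}^n$. A nonzero $p_i$ is nonzero at one of these integer points, so $\max_K|p_i|\ge2^{-\mathrm{poly}}$. The inequality of Brudnyi and Ganzburg (1973) gives
$$
\operatorname{vol}\{x\in K:|p_i|\le\eta\}\le4n\Bigl(\frac{\eta}{\max_K|p_i|}\Bigr)^{1/d}\operatorname{vol}K .
$$
Choose $\eta=2^{-\mathrm{poly}}$ sufficiently small and apply Lemma 4.3. ∎

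### 4.4 Tubular Relaxation of One Component

We return to $\mathcal M$ under Assumptions 3.1 and 3.2, and put $\delta=2^{-2b-10}$. The first task is to choose a ball that captures every component.

The potential attains its minimum on each $\mathcal M_a$. Lemma 3.2(1) gives a list of points of norm at most $2^{\mathrm{poly}}$ that includes a minimizer $x_a$ for each $a$. By Lemma 3.2(2), the smallest singular value of $\nabla\xi(x_a)$ is at least $2^{-\mathrm{poly}}$. The first two derivatives of $\xi$ and $V$ within distance one of $x_a$ are at most $2^{\mathrm{poly}}$.

By the quantitative implicit function theorem, $\mathcal M_a$ contains a graph over a tangent ball of radius $2^{-\mathrm{poly}}$ on which $V\le V(x_a)+1$. Hence
$$
Z_a\ge2^{-\mathrm{poly}}e^{-V(x_a)}. \tag{6}
$$
If $d$ bounds the degrees of the $\xi_i$, then projection onto coordinate subspaces and Bézout's theorem give
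$$
\sigma(\mathcal M\cap B_t)\le\binom nm d^m(2t)^{n-m}. \tag{7}
$$
Sum (7) over shells of unit width and use Assumption 3.2. Since $|V(x_a)|\le2^{\mathrm{poly}}$, comparison with (6) yields an integer $R=2^{\mathrm{poly}}$ such that
$$
\int_{\mathcal M\setminus B_R}e^{-V}d\sigma\le\delta Z_a\qquad\text{for all }a. \tag{8}
$$

Enlarge $R$ so that $B_R$ contains the listed points and $R^2$ exceeds every critical value of $|x|^2$ on $\mathcal M$. Lemma 3.2(1) allows this with $R=2^{\mathrm{poly}}$. Since $|x|^2$ is proper, $\mathcal M$ deformation retracts onto $\mathcal M\cap B_{R+1}$. The components of this set are thus the sets $\mathcal M_a\cap B_{R+1}$.

Let $f_a$ be their indicators from Theorem 4.4. Evaluating these at the listed points sorts the list by component. We thereby obtain rational numbers $v_a$ with
$$
v_a\le\min_{\mathcal M_a}V\le v_a+1 .
$$
By (6), $z_a:=e^{v_a}Z_a\ge2^{-\mathrm{poly}}$. This separate normalization is what makes very rare components accessible.

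For $\varepsilon>0$, let $k_\varepsilon(y)=\prod_{i=1}^m\varepsilon^{-1}(1-|y_i|/\varepsilon)_+$. Let $E_\varepsilon$ be a nonnegative, 2-Lipschitz, piecewise polynomial function within $\varepsilon$ of $t\mapsto e^{-\max(t,0)}$. A Taylor polynomial of degree $O(\log(1/\varepsilon))$, with its argument clamped to $[0,\lceil\log(2/\varepsilon)\rceil]$, will do. With $\chi(x)=\min\{1,((R+1)^2-|x|^2)_+\}$, define
$$
\rho_a=f_a\,\chi\,E_\varepsilon(V-v_a)\,\sqrt{\det G}\;k_\varepsilon(\xi). \tag{9}
$$
The factor $\sqrt{\det G}$ is needed to recover surface measure. A penalty alone produces an extra weight $(\det G)^{-1/2}$ in the limit. Since $f_a$ may be negative off $\mathcal M$, we write $\rho_a^\pm$ for the positive and negative parts of $\rho_a$.

**Proposition 4.6.** *For every sufficiently small $\varepsilon=2^{-\mathrm{poly}}$, the function $\rho_a$ is a quadric mixture. For all 1-Lipschitz $\varphi$ with $|\varphi|\le1$,*
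$$
\left|\int\varphi\rho_a^+\,dx-z_a\int\varphi\,d\mu_a\right|\le\delta z_a+C\varepsilon,
\qquad
\int\rho_a^-\,dx\le C\varepsilon,
$$
*where $C\le2^{\mathrm{poly}}$ does not depend on $\varepsilon$.*

*Proof.* By Lemma 3.2(2), there is $c=2^{-\mathrm{poly}}$ such that $\det G\ge c$ on $\{x\in B_{R+3}:|\xi(x)|^2\le c\}$. For small $\varepsilon$, we may therefore replace $\sqrt{\det G}$ in (9) by $\sqrt{\max(\det G,c)}$. After clamping, every factor other than $f_a$ is a short Lipschitz function of boundedly many quadrics. Thus $\rho_a$ is a mixture.

On the same region, the vector field $\nabla\xi\,G^{-1}y$ and its derivative are bounded by $2^{\mathrm{poly}}|y|$. For $|y|\le2^{-\mathrm{poly}}$, its time-one flow maps $\mathcal M\cap B_{R+2}$ diffeomorphically onto a subset of $\xi^{-1}(y)$. Reversing the flow shows that this subset contains $\xi^{-1}(y)\cap B_{R+1}$. The displacement and the relative change of the area element are at most $2^{\mathrm{poly}}|y|$.

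The coarea formula and (7) now give, for any Lipschitz $\psi$ supported in $B_{R+1}$,
$$
\left|\int\psi\sqrt{\det G}\,k_\varepsilon(\xi)\,dx-\int_{\mathcal M}\psi\,d\sigma\right|
\le2^{\mathrm{poly}}\bigl(\|\psi\|_\infty+\operatorname{Lip}\psi\bigr)\varepsilon .
$$
Apply this to $\psi=\varphi f_a^\pm\chi E_\varepsilon(V-v_a)$, whose bounds are independent of $\varepsilon$. On $\mathcal M\cap B_{R+1}$ we have $f_a^-=0$ and $f_a^+=\mathbf 1_{\mathcal M_a}$. On $\mathcal M_a$ we have $V\ge v_a$, so replacing $E_\varepsilon$ by the exponential costs at most $2^{\mathrm{poly}}\varepsilon$, by (7). Removing $\chi$ costs at most $\delta z_a$, by (8). ∎

### 4.5 Convergence Properties

The complete procedure is as follows.

**Algorithm 1 (Weights and samples by component).**

1. Compute $R$, the indicators $f_a$ and the offsets $v_a$.
2. Choose $\varepsilon=2^{-\mathrm{poly}}$ and form the mixtures $\rho_a$.
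3. Report $-v_a+\log\int\rho_a\,dx$ as the estimate of $\log Z_a$.
4. To sample component $a$, start with the cube $[-R-1,R+1]^n$. Halve the first coordinate interval $K=\mathrm{poly}$ times, then the second, and so on. At each step, keep one half with probability proportional to its estimated $\rho_a$-mass, defined in the proof below. Return the center of the last box.

**Theorem 4.7 (Main theorem).** *Fix $r$, and let Assumptions 3.1 and 3.2 hold. The following tasks can be carried out in time polynomial in $L+b$.*

1. *Deterministically list the components of $\mathcal M$, by giving one algebraic point on each.*
2. *Deterministically compute every $\log Z_a$ to additive error $2^{-b}$.*
3. *For any prescribed $a$, use fair random bits to produce a rational point $\hat X$ that can be coupled with $X\sim\mu_a$ so that $\mathbb P(|\hat X-X|>2^{-b})\le2^{-b}$.*

*Proof.* Part (1) was obtained in Section 4.4. Choose $\varepsilon$ so that $C\varepsilon\le\delta z_a$ for all $a$. Proposition 4.6 with $\varphi=1$ gives $|\int\rho_a-z_a|\le3\delta z_a$. Since $z_a\ge2^{-\mathrm{poly}}$, Lemma 4.3 computes the integral to relative error $\delta$. This proves (2).

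For (3), let $h=(2R+2)2^{-K}$. A box met in step 4 has the form
$$
D=I_1\times\dots\times I_{j-1}\times I\times[-R-1,R+1]^{n-j},\qquad|I_i|=h .
$$
Fix the first $j-1$ coordinates at the midpoints of their intervals. Integrate $\rho_a$ over $x_j\in I$ and the remaining coordinates by Lemma 4.3, and multiply by $h^{j-1}$. Compute this number to error $h\operatorname{vol}D$, and let $\hat M(D)$ be the positive part of the result. With $M(D)=\int_D\rho_a^+$, we have
$$
|\hat M(D)-M(D)|\le\int_D\rho_a^-+\bigl(1+\sqrt n\operatorname{Lip}\rho_a\bigr)h\operatorname{vol}D .
$$
Take $K$ polynomial in $L+b+\log(1/\varepsilon)$ and sufficiently large. Then $h\sqrt n\le\delta$, and these errors sum to at most $(C+1)\varepsilon$ over the boxes of any one depth.

Compare the algorithm with the ideal bisection that uses $M$. At a box $D$ with $M(D)>0$ and halves $D_0,D_1$, the two branching probabilities differ by at most
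$$
\frac{|\hat M(D_0)-M(D_0)|+|\hat M(D_1)-M(D_1)|}{M(D)}.
$$
The bound also holds if both estimates vanish and the algorithm chooses arbitrarily. The ideal bisection reaches $D$ with probability $M(D)/\int\rho_a^+$. Summing over the $nK$ depths, the two procedures can be coupled to disagree with probability at most
$$
\frac{nK(C+1)\varepsilon}{\int\rho_a^+}.
$$
This is at most $\delta/2$ for a sufficiently small $\varepsilon=2^{-\mathrm{poly}}$. Rounding the branching probabilities to polynomially many bits costs at most another $\delta/2$.

The ideal output lies within $h\sqrt n$ of a sample from the density proportional to $\rho_a^+$. Together with Proposition 4.6, this gives
$$
\Bigl|\mathbb E\varphi(\hat X)-\int\varphi\,d\mu_a\Bigr|\le10\delta
$$
for every 1-Lipschitz $\varphi$ with $|\varphi|\le1$. The Prokhorov distance between the two laws is therefore at most $2\sqrt{10\delta}<2^{-b}$. Strassen's theorem supplies the coupling (Dudley, 2002, Sections 11.3 and 11.6). ∎

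In particular, every component probability $\mu(\mathcal M_a)$ is obtained, in logarithmic form, to relative error $O(2^{-b})$, however small it is.

## 5 Case Studies

We give three analytical illustrations of the scope of Theorem 4.7.

### 5.1 A Rare Component

Let $n\ge3$, and take rational numbers $\lambda_1<y<\lambda_2\le\dots\le\lambda_n$. Consider
$$
\mathcal M=\Bigl\{x:\ |x|^2=1,\ \sum_i\lambda_ix_i^2=y\Bigr\},\qquad V(x)=2^kx_1 .
$$
The manifold consists of two topological spheres, distinguished by the sign of $x_1$. On both, $|x_1|\ge c:=\sqrt{(\lambda_2-y)/(\lambda_2-\lambda_1)}$. By reflection symmetry, the component with $x_1>0$ has probability at most $\exp(-c2^{k+1})$.

Independent sampling from $\mu$ needs a number of draws doubly exponential in $k$ to see this component once. Theorem 4.7, with $r=3$, computes its free energy and samples it in time polynomial in $k$, the remaining input length and $b$.

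### 5.2 Many Components

In the preceding example one linear function separates the components. The general situation is richer. Degtyarev et al. (2012) show that a regular intersection of three quadrics in $\mathbb{RP}^{n-1}$ can have $\frac14n^2+O(n)$ components. Small rational perturbations preserve the topology, and the lift to the unit sphere has at least as many components.

With any rational quadratic potential, this is an instance with $r=5$. Theorem 4.7 weighs and samples each component without being given any functions that separate them.

### 5.3 Beyond a Fixed Number of Quadrics

Unless $\mathrm P=\mathrm{NP}$, the number of quadrics cannot be left unrestricted, even for connected manifolds. Given a graph on $n$ vertices, take the torus $x_i^2+z_i^2=1$, $1\le i\le n$, and the potential $V=\beta U$, where $U=\sum_{ij\text{ an edge}}x_ix_j$. The minimum of $U$ equals the number of edges minus twice the maximum cut. Moreover,
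$$
\log Z=-\beta\min U+O(n\log(\beta n)).
$$
For $\beta=n^3$ and large $n$, an estimate of $\log Z$ within one determines the maximum cut.

Arbitrary cubic potentials cannot be allowed either. Maximizing a cubic form on the unit sphere to inverse polynomial accuracy is NP-hard (Nesterov, 2003), and the same argument applies.

## 6 Discussion

Under Assumptions 3.1 and 3.2 with $r$ fixed, each component of an implicit manifold can be found, weighed and sampled in polynomial time. The reason is that low-degree homology detects the components and depends only on a few extreme eigenspaces of each linear combination of the quadrics. Averaging a cocycle over translated grids converts this topological information into a function that can be integrated.

The result is a complexity theorem, and we report no implementation. Its exponent grows at least exponentially with $r$ in our analysis, because of the repeated use of elimination. It also requires explicit algebraic input, whereas replica exchange applies to general smooth constraints and potentials.

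Two questions remain. One is whether the exponent can be made polynomial in $r$, as it is for finding points. The other is whether a numerical version of formula (4) can label components and guide exchanges in practical samplers.
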